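\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Long the (1+1)-ES Takes to Overcome a Quadratic Saddle Point with Little Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The (1+1)-ES with $1/5$-success rule is known to pass a non-degenerate
quadratic saddle point in finite time. We ask how long this takes when the
adaptation factor is fixed and the negative eigenvalues make up a
sufficiently small fraction of the sum $\tau$ of all absolute eigenvalues.
Let $\mu$ be the smallest positive and $-\nu$ the most negative eigenvalue.
For saddles of index one and a suitably scaled initial step size, we prove
that the expected time from the worst starting point is
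$\Theta\big(\frac{\tau}{\mu+\nu}\log(\frac\tau\mu+\frac\tau\nu)\big)$,
uniformly in the dimension and the spectrum. For higher index, our lower and
upper bounds differ by at most a factor of the index inside the logarithm.
For fixed index and spectra without dominant eigenvalues we also prove a lower
bound for every step size rule. In particular, on $-x_1^2+x_2^2+\dots+x_d^2$
the $1/5$-rule needs $\Theta(d\log d)$ iterations in the worst case, and no
rule is faster by more than a constant factor.
\end{abstract}

\section{Introduction}

A saddle point can harm an optimizer in two ways: it can capture the search, or
it can delay it. For gradient methods both effects are well studied, and
random perturbations keep the delay polylogarithmic in the
dimension~\cite{jin}.

For evolution strategies (ES), attention has been on the first effect.
Glasmachers~\cite{saddle}, confirming an observation from~\cite{global},
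showed that the (1+1)-ES almost surely passes every non-degenerate quadratic
saddle, however small the success probability at the saddle is. He explained
this by a sideways drift along the directions of negative curvature. The
constants in that analysis come from compactness arguments, so it does not tell
how the delay depends on the dimension or on the spectrum.

Quantitative results are available for related questions. On the sphere
function, the hitting times of the (1+1)-ES are known up to constant
factors~\cite{drift}, and no step size rule avoids a cost linear in the
dimension~\cite{jaeger}. On convex quadratics with Hessian $H$, Morinaga et
al.~\cite{morinaga} bound the logarithmic progress per step between the orders
$\lambda_{\min}(H)/\mathrm{Tr}(H)$ and $\mathrm{Cond}(H)/d$, assuming that no
eigenvalue dominates. He~\cite{he} bounds the time to reach a small gradient
on smooth non-convex functions, a criterion that is also met near a saddle.
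Lucchi et al.~\cite{lucchi} show that random search placed exactly at a saddle
may wait exponentially long in the dimension for a success. They add a power
iteration to the algorithm to avoid this. Ren et al.~\cite{ren} obtain
polynomial bounds for perturbed descent with two-point gradient estimates.

In this paper we determine how far the finite-time guarantee of~\cite{saddle}
can be sharpened for saddles with little negative curvature. We prove a lower
bound on the delay, and an upper bound that matches it for low index and for
equal negative eigenvalues. The positive eigenvalues are arbitrary. A second
lower bound, for fixed index and spectra without dominant eigenvalues, applies
to every step size rule.

The algorithm is the one analyzed in~\cite{saddle}, which goes back
to~\cite{kern}. It has a parameter $\alpha>1$. In iteration $t=0,1,\dots$ it
draws $z_t\sim\mathcal N(0,I)$ and sets
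\[
(m_{t+1},\sigma_{t+1})=
\begin{cases}
(m_t+\sigma_tz_t,\ \alpha\sigma_t)&\text{if }f(m_t+\sigma_tz_t)\le f(m_t),\\
(m_t,\ \alpha^{-1/4}\sigma_t)&\text{otherwise.}
\end{cases}
\]

\section{Saddle Points}

Up to a rigid motion and an additive constant, a non-degenerate quadratic saddle of
index $b\in\{1,\dots,d-1\}$ has the form
\[
f(x)=\sum_{i=1}^da_ix_i^2=f_+(x)-f_-(x),\qquad
f_-(x)=\sum_{i\le b}|a_i|x_i^2,
\]
with $a_i<0$ for $i\le b$ and $a_i>0$ for $i>b$. We study the \emph{escape
time} $T=\min\{t: f(m_t)<0\}$, which is the time shown to be finite
in~\cite{saddle}. The relevant features of the spectrum are
\begin{gather*}
\tau=\sum_{i=1}^d|a_i|,\qquad \tau_-=\sum_{i\le b}|a_i|,\qquad
\mu=\min_{i>b}a_i,\qquad \nu=\max_{i\le b}|a_i|,\\
\gamma=\mu+\nu,\qquad \kappa=\frac\tau\mu+\frac\tau\nu .
\end{gather*}
Let $k$ be the multiplicity of $-\nu$, and let $\bar b=\tau_-/\nu$. Then
$k\le\bar b\le b$, $\gamma\le\tau$, and
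\begin{equation}\label{eq:kappa}
\frac\kappa k\ \ge\ \frac{\kappa}{\bar b}=\frac{\tau}{\tau_-}\cdot\frac\gamma\mu .
\end{equation}
We fix a coordinate $j$ with $a_j=\mu$ and denote its unit vector by $e_j$.
The initial step size is measured by the scale invariant number
$v=\tau\sigma_0^2/f_+(m_0)$. Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
For every $\alpha>1$ there are $\theta,c>0$ with the following property. If
$\tau_-\le\theta\tau$, $m_0=e_j$ and $v\le\mu/\gamma$, then with probability
at least $1/2$,
\[
T\ \ge\ c\,\frac\tau\gamma\,\log\frac{\kappa}{\bar b}.
\]
\end{theorem}

The upper bound holds for all starting points above the level of the saddle.

\begin{theorem}\label{thm:upper}
For every $\alpha>1$ there are $\theta,C>0$ with the following property. If
$\tau_-\le\theta\tau$, $f(m_0)>0$ and $\sigma_0>0$, then
\[
\E[T]\ \le\ C\,\frac\tau\gamma\,\log\Big(\frac\kappa k+v\Big)+C\log\Big(1+\frac1v\Big).
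\]
\end{theorem}

Together with \eqref{eq:kappa}, the two theorems give the exact order.

\begin{corollary}\label{cor}
Let $\tau_-\le\theta\tau$, with the smaller of the two values of $\theta$, and
suppose that $b\le\sqrt\kappa$ or that all negative eigenvalues are equal.
Choose $\sigma_0$ such that $v=\mu/\gamma$. Then
\[
\sup_{f(m_0)>0}\E[T]=\Theta\Big(\frac\tau\gamma\log\frac\kappa b\Big),
\]
with constants depending only on $\alpha$.
\end{corollary}

In~\cite{saddle}, the difficulty of a saddle is measured by the success
probability $p^*=\Pr(f(z_0)\le0)$ at the origin. Corollary~\ref{cor} shows
that $p^*$ does not determine the delay. For $A\to\infty$ and $d\to\infty$ we
obtain:
\begin{center}
\begin{tabular}{lll}
$a$&$p^*$&worst case of $\E[T]$\\\hline
$(-1,A)$&$\Theta(A^{-1/2})$&$\Theta(\log A)$\\
$(-1,1,A)$&$\Theta(A^{-1/2})$&$\Theta(A\log A)$\\
$(-1,1,\dots,1)$&$e^{-\Theta(d)}$&$\Theta(d\log d)$
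\end{tabular}
\end{center}

Finally we ask whether different step sizes would help. A \emph{step size
rule} is any way of choosing $\sigma_t>0$ before $z_t$ is drawn. It may use
$a$, the entire history including $m_t$, and independent randomness. Sampling
and selection stay as they are.

\begin{theorem}\label{thm:rules}
For every $b$ there are $C_*,c>0$ with the following property. If
$\tau\ge C_*\log(2\tau/\mu)\max_i|a_i|$ and $m_0=e_j$, then under every step
size rule, with probability at least $1/2$,
\[
T\ \ge\ c\,\frac\tau\gamma\,\log\frac\tau\mu .
\]
\end{theorem}

If $\nu\ge\mu^2/\tau$ then $\kappa\le2(\tau/\mu)^2$. For such spectra, under
the hypotheses of Theorems~\ref{thm:upper} and~\ref{thm:rules}, the $1/5$-rule
is therefore worst-case optimal up to a factor depending on $\alpha$ and $b$.
This covers the last row of the table. Section~\ref{sec:discussion} shows that
neither lower bound holds without a hypothesis on the spectrum.

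\section{Preliminaries}

Until the end of Section~\ref{sec:time} we assume $\tau_-\le\theta\tau$ with
$\theta\le1/4$. The letters $c$ and $C$ denote positive constants that depend
only on $\alpha$ and may change from line to line. Numbered constants are
fixed. No constant depends on $\theta$, which is chosen last.

Consider a state $(m,\sigma)$ with $m\ne0$; almost surely no other states
occur. A prime marks the value of a quantity after one iteration, and
$\Delta Y=Y'-Y$. In statements about one iteration, expectations are
conditional on the current state. We write $|\cdot|$ for the Euclidean norm,
$\|\cdot\|_q$ for the $L^q$ norm, and $x_I$ for the restriction of a vector to a
set $I$ of coordinates. Define
\begin{gather*}
g=(a_im_i)_{i=1}^d,\qquad Q=\sum_ia_iz_i^2,\qquad
D=f(m+\sigma z)-f(m)=2\sigma\,g\cdot z+\sigma^2Q,\\
S=\{D\le0\},\qquad p=\Pr(S),\qquad \xi=\Delta m=\sigma z\mathbf 1_S,\qquad
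\omega=\sigma|g|+\tau\sigma^2 .
\end{gather*}

The Carbery--Wright inequality~\cite{cw} states that every non-zero polynomial
$P$ of degree at most two satisfies
$\Pr(|P(z)|\le\eps\|P(z)\|_2)\le C\sqrt\eps$ for all $\eps>0$, with an absolute
constant $C$. Since $\E Q\ge\tau/2$, we have
$\E D^2=4\sigma^2|g|^2+\sigma^4\E Q^2\ge c\omega^2$. Hence, with absolute
constants and for every event $G$,
\begin{equation}\label{eq:cw}
\Pr(|D|\le\eps\omega)\le C\sqrt\eps,\qquad
c\Pr(G)^3\,\omega\le\E\big[|D|\mathbf 1_G\big]\le2\omega .
\end{equation}
The lower bound follows by choosing $\eps$ with $C\sqrt\eps=\Pr(G)/2$.

To handle logarithms of Gaussian variables, put
$\ell(x)=\log^+\frac1{2|1+x|}$. For $x\neq-1$ and every centered Gaussian
$\zeta$ with variance $s^2$,
\begin{equation}\label{eq:ell}
\log|1+x|\ge x-x^2-\ell(x),\qquad \|\ell(\zeta)\|_2\le C\min\{1,s^2\}.
\end{equation}
The second bound holds because $\ell$ is square integrable and vanishes outside
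$[-\frac32,-\frac12]$, where the density of $\zeta$ is at most
$C\min\{1,s^4\}$.

Part (a) of the first lemma is a quantitative form of Lemma~2
in~\cite{saddle}. Part (b) adds the squared step size to the objective, as is
done for stochastic trust-region methods~\cite{blanchet}. The underlying
alternative, that either the step size shrinks or there is substantial
progress, is also used in~\cite{he}.

\begin{lemma}\label{lem:success}
(a) If $\tau\sigma\le|g|/100$ then $p\ge2/5$, and hence
$\E\Delta\log\sigma\ge\frac14\log\alpha$.

(b) There are constants $\beta,c_0\in(0,1]$ such that
$\E\Delta(f+\beta\tau\sigma^2)\le-4c_0\omega$ in every state.
\end{lemma}

\begin{proof}
(a) The offspring succeeds if $g\cdot z\le-|g|/10$ and $|Q|\le20\tau$. By
Markov's inequality this has probability at least $0.46-0.05$.

(b) Choose $p_0\in(0,2/5)$ with $p_0\alpha^2+\alpha^{-1/2}<1$. If $p>p_0$,
then \eqref{eq:cw} gives $\E\Delta f\le-cp_0^3\omega$, while
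$\Delta(\beta\tau\sigma^2)\le\beta\alpha^2\omega$. We fix $\beta\le1$ with
$\beta\alpha^2\le cp_0^3/2$. If $p\le p_0$, then $\Delta f\le0$ and
$\E\Delta\sigma^2\le-c\sigma^2$, and (a) gives $\omega\le101\tau\sigma^2$.
\end{proof}

The second lemma gives an exact formula for the sideways drift.

\begin{lemma}\label{lem:mean}
We have $\E\xi_i=\lambda_im_i$, where
\[
\lambda_i=\E\Big[e^{-|D|/(2\sigma^2|a_i|)}\mathbf 1_{D>0}\Big]\quad(i\le b),\qquad
\lambda_i=-\E\Big[e^{-|D|/(2\sigma^2|a_i|)}\mathbf 1_{D\le0}\Big]\quad(i>b).
\]
Let $\lambda$ be the value belonging to $a_i=-\nu$, so that
$0\le\lambda_i\le\lambda\le1$ for $i\le b$. Then
\begin{enumerate}
\item[(a)] $\lambda\ge c\,p^2\nu\sigma^2/\omega$,
\item[(b)] $|\lambda_i|\le C\sqrt{|a_i|/\tau}$ for all $i$,
\item[(c)] $|\lambda_i|\le C|a_i|\sigma/\sqrt{\mu f(m)}$ for all $i$, provided that $f(m)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
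Condition on all coordinates of $z$ except $z_i$, and let $\varphi$ be the
density of $x=m_i+\sigma z_i$. Then $D=a_i(x^2-h)$ for some $h\in\R$. The
function $e^{(x^2-h)/(2\sigma^2)}\varphi(x)$ is a multiple of
$e^{m_ix/\sigma^2}$, and for $h>0$ it agrees with $\varphi$ at $\pm\sqrt h$.
Therefore
\[
m_i\int_{x^2\le h}e^{(x^2-h)/(2\sigma^2)}\varphi(x)\,dx
=\sigma^2\big[\varphi\big]_{-\sqrt h}^{\sqrt h}
=-\int_{x^2\le h}(x-m_i)\varphi(x)\,dx .
\]
For $h\le0$ both integrals vanish. Up to a null set, $\{x^2\le h\}$ is the
success event if $a_i>0$ and the failure event if $a_i<0$. Since $x-m_i$ is
centered, the formulas follow.

(a) Put $h=2\nu\sigma^2\le2\omega$. Then $\lambda\ge e^{-1}\Pr(0<D\le h)$. By
symmetry and Cauchy--Schwarz,
$\Pr(D>0)\ge\frac12\Pr(Q>0)\ge(\E Q)^2/(2\E Q^2)\ge1/24$. We may assume
$\Pr(D>h)\ge1/48$, since otherwise $\lambda\ge c$. We use the rotation device
of Maurey and Pisier~\cite{pisier}. Let $\tilde z$ be an independent copy of
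$z$, and let $z_\phi=z\cos\phi+\tilde z\sin\phi$ for $0\le\phi\le\pi/2$. The
function $\phi\mapsto D(z_\phi)$ has Lipschitz constant at most
\[
M=2\sigma\big(|g\cdot z|+|g\cdot\tilde z|\big)+\sigma^2\sum_i|a_i|(z_i^2+\tilde z_i^2),
\qquad \E M\le4\omega .
\]
With probability at least $p/96$ we have $D(z)\le0$, $D(\tilde z)>h$ and
$M\le384\omega/p$. In that case $0<D(z_\phi)\le h$ holds on a set of angles of
measure at least $h/M$. Each $z_\phi$ is standard normal, so Fubini's theorem
gives $\Pr(0<D\le h)\ge cp^2h/\omega$.

(b) Apply \eqref{eq:cw} and $\omega\ge\tau\sigma^2$ in
\[
|\lambda_i|\le\int_0^\infty e^{-s}\Pr\big(|D|\le2s\sigma^2|a_i|\big)\,ds .
\]

(c) By the same integral it suffices to show
$\Pr(|D|\le h)\le Ch/(\sigma\sqrt{\mu f(m)})$ for all $h>0$. Let $x=m+\sigma z$
and condition on $x_1,\dots,x_b$. Then $D=f_+(x)-\varrho^2$ with
$\varrho=\sqrt{f(m)+f_-(x)}$, so $|D|\le h$ implies
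$|\sqrt{f_+(x)}-\varrho|\le h/\sqrt{f(m)}$. The variable
$\sqrt{f_+(x)}/(\sigma\sqrt\mu)$ is the length of a Gaussian vector whose
covariance dominates the identity. Its law is thus a mixture of non-central
$\chi$-distributions, and hence a mixture of central ones. Their densities are
bounded by an absolute constant, which proves the claim.
\end{proof}

\section{Drift of the Normalized State}

We call weights $B_1,\dots,B_d$ \emph{admissible} if $B_i\ge a_i^2/\tau$ for all
$i$ and $\sum_iB_i\le2\tau$. Given such weights, we normalize the state by
$\sqrt Z$, where
\[
N=\sum_iB_im_i^2,\qquad Z=N+\beta\tau\sigma^2 .
\]
Let $I$ be a non-empty set of coordinates on which $a_i$ is constant, and let
$\lambda_I$ be the common value of $\lambda_i$ on $I$. We work with the scale
invariant quantities
\[
w=\frac{\tau\sigma^2}Z,\quad \psi=\frac{\sigma|g|}Z,\quad
r=w+\psi=\frac\omega Z,\quad \chi=\log\frac ZN,\quad X=\frac{\tau|m_I|^2}{|I|\,Z}.
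\]
Since $|g|^2\le\tau N$, we have $r\le C$. All constants in this section are
independent of the weights and of $I$.

Following the pattern of~\cite{drift,saddle}, we combine a potential for the
step size with a potential for the mean:
\[
V=\psi-C_1\chi,\qquad W=K\log(1+X/K),\qquad \Phi=c_1V+W .
\]
For small $X$ the potential $W$ is nearly linear, and the randomness of the
mutations makes it grow. For large $X$ it is logarithmic and records
exponential rates. We write $\bar X=KX/(K+X)\in[0,K]$.

\begin{lemma}\label{lem:V}
We have $\E\Delta\log Z\ge\E\Delta Z/Z-Cw$ and $\E\Delta\chi\le Cw$. For a
suitable constant $C_1$, we also have $\E\Delta V\ge cr-Cp^4w$.
\end{lemma}

\begin{lemma}\label{lem:Phi}
There are constants $K\ge1$, $c_1\in(0,\beta]$ and $c_2>0$ such that in every
state
\[
\E\Delta\Phi\ \ge\ \bar X\Big(2\lambda_I-\frac{\E\Delta Z}{Z}-c_0r\Big)+c_2r .
\]
\end{lemma}

Lemma~\ref{lem:Phi} yields the lower bound when applied to the eigenvalue
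$\mu$, and the upper bound when applied to $-\nu$.

\begin{proof}[Proof of Lemma~\ref{lem:V}]
We have $\Delta Z=2\sum B_im_i\xi_i+\sum B_i\xi_i^2+\beta\tau\Delta\sigma^2$ and
$\sum B_i^2m_i^2\le2\tau N$. Moreover $N\le2N'+2\sigma^2\sum B_iz_i^2$ and
$Z'\ge c\tau\sigma^2$. Minkowski's inequality gives
\begin{equation}\label{eq:moments}
\|\Delta Z/Z\|_8\le C\sqrt w,\qquad \|Z/Z'\|_4\le C .
\end{equation}
The first claim now follows from
$\log\frac{Z'}Z\ge1-\frac Z{Z'}=\frac{\Delta Z}Z-\frac Z{Z'}\big(\frac{\Delta Z}Z\big)^2$.

Next consider $\chi$. After a failure, $\Delta\chi=\log(Z'/Z)\le-cw$. After a
success, Cauchy--Schwarz gives $N'/N\ge(1+\zeta)^2$ with
$\zeta=\sigma\sum B_im_iz_i/N$, and so
\[
\Delta\chi=\log\Big(\frac NZ+\alpha^2\beta w\frac N{N'}\Big)
\le\log\Big(1+\frac{\alpha^2w}{(1+\zeta)^2}\Big)\le Cw+2\ell(\zeta).
\]
The variance of $\zeta$ is at most $2\tau\sigma^2/N$, and
$\min\{1,2\tau\sigma^2/N\}\le4w$. By \eqref{eq:ell} and Cauchy--Schwarz,
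$\E\Delta\chi\le-cw+C\sqrt p\,w$. Treating small $p$ separately, we obtain
\begin{equation}\label{eq:chi}
\E\Delta\chi\le-cw+Cp^4w .
\end{equation}

Finally consider $\psi$. Put $u=\tau\sigma/|g|$, so that $w=u\psi\le Cu$. We have
$\E|\Delta g|^2\le u^2|g|^2$. Together with \eqref{eq:moments}, this shows that
$|g'|Z/(|g|Z')$ tends to one in probability as $u\to0$, uniformly in all other
data. For $u\le1/100$, Lemma~\ref{lem:success}(a) and Jensen's inequality give
$\E[\sigma'/\sigma]\ge\alpha^{1/4}$. Hence there is a constant $u_0>0$ such that
$\E\psi'\ge\alpha^{1/8}\psi$ for $u\le u_0$. For $u>u_0$ we use
$\Delta\psi\ge-\psi$ and $\psi\le w/u_0$. In both cases
$\E\Delta\psi\ge c\psi-Cw$. Subtracting a large multiple $C_1$ of
\eqref{eq:chi} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
Write $y=m_I$ and $\Gamma=2\lambda_I-\E\Delta Z/Z$. We will find a constant
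$X_*\ge1$ such that for all $K\ge X_*$,
\begin{equation}\label{eq:W}
\E\Delta W\ge\bar X(\Gamma-c_0r)+cp^4w-Cw/K,
\end{equation}
where $c$ and $C$ do not depend on $K$. This suffices. By Lemma~\ref{lem:V}, for
small $c_1$ the term $cp^4w$ covers the negative part of $c_1\E\Delta V$. For
large $K$, half of its positive part covers $Cw/K$, since $w\le r$.

\emph{The case $X\ge X_*$.} As a function of $\log X$, the potential $W$ is
convex with derivative $\bar X$. Thus $\Delta W\ge\bar X\log(X'/X)$. We have
$|y'|/|y|\ge|1+\zeta\mathbf 1_S|$ with $\zeta=\sigma\,y\cdot z_I/|y|^2$. Here
$\E[\zeta\mathbf 1_S]=\lambda_I$, and $\zeta$ has variance
$\sigma^2/|y|^2\le w/X$. From \eqref{eq:ell} and $\log(Z'/Z)\le\Delta Z/Z$ we
get
\[
\E\log(X'/X)\ge\Gamma-Cw/X .
\]
We fix $X_*\ge1$ with $C/X_*\le c_0/2$. Since $\bar X\ge1/2$, this yields
$\E\Delta W\ge\bar X(\Gamma-c_0r)+c_0w/4$.

\emph{The case $X<X_*$.} Expanding $y'=yZ'/Z+(\xi_I-y\Delta Z/Z)$ gives
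$\Delta X=\mathcal L+\mathcal R$, where
\[
\mathcal L=\frac{2\tau\,y\cdot\xi_I}{|I|Z}-X\frac{\Delta Z}Z,\qquad
\mathcal R=\frac{\tau\,|\xi_I-y\Delta Z/Z|^2}{|I|Z'}\ge0 .
\]
We have $\E\mathcal L=X\Gamma$. By \eqref{eq:moments} and H\"older's
inequality, $\E(\Delta X)^2\le Cw$. For every $\delta\in(0,1]$,
\[
\mathcal R\ge\delta\mathcal R\ge\delta\,\frac Z{Z'}
\Big(\frac{w\,|z_I|^2}{2|I|}\mathbf 1_S-X\Big(\frac{\Delta Z}Z\Big)^2\Big).
\]
The density of $z_i$ is bounded, so $\E[|z_i|\mathbf 1_S]\ge cp^2$. By
Cauchy--Schwarz,
\[
\E\big[z_i^2\mathbf 1_S\,Z/Z'\big]\ge\E\big[|z_i|\mathbf 1_S\big]^2\big/\,\E[Z'/Z]\ge cp^4 .
\]
Hence $\E\mathcal R\ge\delta(cp^4w-CXw)$. A small constant $\delta$ gives
$\E\mathcal R\ge cp^4w-c_0Xr$. As a function of $X$, the potential $W$ has
second derivative at least $-1/K$, so
\[
\Delta W\ge\frac K{K+X}\Delta X-\frac{(\Delta X)^2}{2K}.
\]
Since $K/(K+X)\ge1/2$, taking expectations proves \eqref{eq:W}.
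\end{proof}

\section{From Drift to Escape Time}\label{sec:time}

We sum drift inequalities only up to bounded stopping times. All quantities
involved are integrable: $W$ and $\psi$ are bounded, $Z$ and $\log Z$ are
controlled by \eqref{eq:moments}, and $\chi\ge0$ is controlled by
Lemma~\ref{lem:V}.

Two choices of weights are needed. The first is $B_i=|a_i|$. The second has a
parameter $\eps\in(0,1]$ and requires $\theta\le c_0\eps/2$:
\begin{equation}\label{eq:weights}
B_i=\frac{a_i^2}{\max\{a_i,\eps\nu\}},\qquad R=\{i: a_i\le\eps\nu\}.
\end{equation}
Here $B_i\le a_i$ for $i>b$, and $B_i\le|a_i|/\eps$ for $i\le b$, so these
weights are admissible. The set $R$ contains all $i\le b$, and
\begin{equation}\label{eq:R}
|B_i-a_i|\le2|a_i|/\eps,\qquad |g_R|^2\le\eps\nu Z .
\end{equation}
We have $Z=f+\beta\tau\sigma^2+\sum_{i\in R}(B_i-a_i)m_i^2$ and
$\sum_{i\in R}(B_i-a_i)\E\xi_i^2\le2\tau_-\sigma^2/\eps\le c_0\omega$.
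Lemma~\ref{lem:success}(b) therefore gives
\begin{equation}\label{eq:Z}
\E\Delta Z\le-3c_0\omega+2\sum_{i\in R}(B_i-a_i)m_i\,\E\xi_i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:kappa}, it suffices to prove the bound with $\kappa/\bar b$
replaced by the larger of $\gamma/\mu$ and $\tau/\tau_-$. Let
$n=\lfloor s\tau/\gamma\rfloor$. We show $\Pr(T>n)\ge1/2$ when $s$ is a small
constant times the logarithm of that number. Note that $f(m_0)=\mu$ and
$\tau\sigma_0^2\le\mu^2/\gamma$.

\medskip\noindent\emph{The case $\gamma/\mu\ge\tau/\tau_-$.} Here
$\mu\le\gamma/2\le\nu$. Use the weights \eqref{eq:weights} with $\eps=1$, so that
$Z_0\le3\mu^2/\gamma$. By \eqref{eq:R} and \eqref{eq:Z},
\[
\E\Delta Z\le-3c_0\omega+4\sigma\sqrt{\nu Z}\le-2c_0\omega+C\frac\gamma\tau Z .
\]
Iterating gives $2c_0\,\E\sum_{t<n}\omega_t\le Z_0e^{Cs}$. The event $T\le n$
requires $f$ to drop by more than $\mu$. By \eqref{eq:cw} and Markov's
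inequality, its probability is at most $Ce^{Cs}\mu/\gamma$. For
$s=\log(\gamma/\mu)/(2C)$ this is at most $C\sqrt\theta$, which is below $1/2$
for small $\theta$.

\medskip\noindent\emph{The case $\gamma/\mu<\tau/\tau_-$.} Use $B_i=|a_i|$ and
$I=\{j\}$, so that $N=f_++f_-$ and $Z=f+\beta\tau\sigma^2+2f_-$. Let $s\ge1$ and
$\delta=c_0^2/9$. Let $U$ be the minimum of $n$ and the first time at which
\begin{equation}\label{eq:exit}
f_->\delta\frac\mu\gamma N .
\end{equation}
Whenever \eqref{eq:exit} fails, we have $f\ge N/2>0$.

\emph{Step 1: drift before time $U$.} In these states
$\sum_{i\le b}g_i^2\le\nu f_-\le2\delta\mu f_+\le2\delta|g|^2$, and hence
$\E\Delta f_-\le(3\sqrt\delta+\theta)\omega$. For $\theta\le c_0/2$,
Lemma~\ref{lem:success}(b) gives the upper bound in
\begin{equation}\label{eq:super}
-2\omega\le\E\Delta Z\le-c_0\omega ,
\end{equation}
and the lower bound follows from the formula for $\Delta Z$. We also have
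\begin{equation}\label{eq:rates}
|\lambda_j|\le C\sqrt{\frac{\mu r}\tau},\qquad
\lambda\le C\Big(\frac\gamma\tau+\frac\gamma\mu r\Big).
\end{equation}
Indeed, if $N\ge Z/2$ then $f\ge Z/4$, and Lemma~\ref{lem:mean}(c) gives
$|\lambda_i|\le C\frac{|a_i|}\mu\sqrt{\mu w/\tau}$. Otherwise $r\ge w\ge1/2$,
and we use Lemma~\ref{lem:mean}(b) and $\lambda\le1$. Now
Lemma~\ref{lem:Phi} yields
\begin{equation}\label{eq:lowdrift}
\E\Delta\Phi\ge c_2r-C\sqrt{\mu r/\tau}\ge\frac{c_2}2r-C\frac\mu\tau .
\end{equation}

\emph{Step 2: $\Phi$ starts close to its maximum.} Put
$h=1-\mu m_j^2/Z\in[0,1]$, so that $X=(1-h)\tau/\mu$. Let $W^*$ be the value of
$W$ at $X=\tau/\mu\ge1$. Concavity gives $W\le W^*-h/2$. From
$|g|^2\le\mu^2m_j^2+\tau(N-\mu m_j^2)$ we get
\[
V\le\psi\le\frac{\tau\sigma^2+|g|^2/\tau}{2Z}\le\frac h{2\beta}+\frac\mu{2\tau}.
\]
As $c_1\le\beta$, it follows that $\Phi\le W^*+\mu/\tau$ in every state.
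Initially $\chi_0\le\mu/\gamma$ and $X_0=e^{-\chi_0}\tau/\mu$, so
$\Phi_0\ge W^*-C\mu/\gamma$. Summing \eqref{eq:lowdrift} gives
\begin{equation}\label{eq:budget}
\E\sum_{t<U}r_t\le Cs\,\frac\mu\gamma .
\end{equation}

\emph{Step 3: $f_-$ stays small.} Let $\Lambda$ be the sum of $2\lambda$ over
the iterations $t<U$. By \eqref{eq:rates} and \eqref{eq:budget},
\begin{equation}\label{eq:one}
\E\Lambda\le Cs .
\end{equation}
Lemma~\ref{lem:V}, \eqref{eq:super} and \eqref{eq:budget} give
$\E\log(Z_0/Z_U)\le Cs\mu/\gamma$ and $\E\chi_U\le Cs$. Since also
$\E\log^+(N_U/Z_0)\le\E Z_U/Z_0\le1$, we obtain
\begin{equation}\label{eq:two}
\E\log^+(Z_0/N_U)\le Cs .
\end{equation}
Using \eqref{eq:super} again,
\[
c_0\,\E\sum_{t<U}\tau\sigma_t^2\le\E[Z_0-Z_U]\le Z_0\,\E\log(Z_0/Z_U)\le CsZ_0\frac\mu\gamma .
\]
By Lemma~\ref{lem:mean}, $\E f_-'\le e^{2\lambda}f_-+\tau_-\sigma^2$. As
$f_-(m_0)=0$, this implies
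\begin{equation}\label{eq:three}
\E\big[e^{-\Lambda}f_-(m_U)\big]\le\tau_-\,\E\sum_{t<U}\sigma_t^2
\le CsZ_0\,\frac{\tau_-}\tau\,\frac\mu\gamma .
\end{equation}
Apply Markov's inequality to \eqref{eq:one}, \eqref{eq:two} and
\eqref{eq:three}, each with failure probability $1/6$. With probability at least
$1/2$,
\[
\frac{f_-(m_U)}{N_U}\le e^{Cs}\,\frac{\tau_-}\tau\,\frac\mu\gamma .
\]
Take $s=\log(\tau/\tau_-)/(2C)$, and let $\theta$ be so small that $s\ge1$ and
$\sqrt\theta\le\delta$. On the above event \eqref{eq:exit} fails at time $U$. It
therefore fails at all times up to $n$, and $T>n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the weights \eqref{eq:weights} and $I=\{i:a_i=-\nu\}$, so that $|I|=k$ and
$\lambda_I=\lambda$.

\emph{Step 1: a potential with positive drift.} In this step the constants do
not depend on $\eps$. Put $J=2\sum_{i\le b}\lambda_iB_im_i^2/Z$. By
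Lemma~\ref{lem:mean} we have $0\le J\le2\lambda$, and $\lambda_i\le0$ for $i>b$.
So \eqref{eq:Z} and Cauchy--Schwarz give
\[
\E\Delta Z\le-3c_0\omega+JZ+2\sigma|g_R|\sqrt p .
\]
Suppose that the last term exceeds $c_0\omega$. Then $p\ge c_0^2/4$, and by
\eqref{eq:R} and Lemma~\ref{lem:mean}(a) the term is at most
$4\sigma^2|g_R|^2/(c_0\omega)\le C\eps\lambda Z$. In either case,
\[
\E\Delta Z/Z\le-2c_0r+J+C\eps\lambda .
\]
On the other hand, $B_i\le a_i$ for $i>b$ implies $\E\Delta Z\ge JZ-2\omega$.
By Lemma~\ref{lem:V}, $\E\Delta\log Z\ge J-C_2r$ for a constant $C_2$. Put
$\delta=\min\{1,c_2/(2C_2)\}$ and $\Psi=\Phi+\delta\log Z$. From
Lemma~\ref{lem:Phi}, $\bar X\le K$ and $J\le2\lambda$ we get
\[
\E\Delta\Psi\ge\bar X(2\lambda-J-C\eps\lambda)+\delta J+\frac{c_2}2r
\ge\bar X\lambda\Big(\frac{2\delta}K-C\eps\Big)+\frac{c_2}2r .
\]
We now fix $\eps\le1$ with $C\eps\le2\delta/K$, and then $\theta$. Thus
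$\E\Delta\Psi\ge c_2r/2$ in every state.

\emph{Step 2: counting iterations.} We always have $N\le|g|^2/(\eps\nu)$.
Before time $T$ we also have $N\le2f_+/\eps\le2|g|^2/(\eps\mu)$, and hence
$\gamma N\le C|g|^2$. So $\tau\sigma>|g|/100$ implies
$r\ge w\ge c\gamma/\tau$. Together with Lemma~\ref{lem:success}(a), this shows
\[
\E\Delta\log\sigma\ge\tfrac14\log\alpha-C\frac\tau\gamma r
\]
before time $T$. For $U=\min\{T,n\}$ with arbitrary $n$, Step~1 gives
\begin{equation}\label{eq:clock}
\E U\le\frac4{\log\alpha}\,\E\log\frac{\sigma_U}{\sigma_0}+C\frac\tau\gamma\,\E[\Psi_U-\Psi_0].
\end{equation}

\emph{Step 3: $Z$ hardly grows before time $T$.} Put $F=f_+(m_0)\ge f(m_0)$. By
\eqref{eq:R} and \eqref{eq:Z}, $\E\Delta Z\le(-3c_0+4\sqrt p/\eps)\,\omega$.
This is negative unless $p\ge(c_0\eps/2)^2$. In that case \eqref{eq:cw} gives
$\Pr(-\Delta f\ge c\omega)\ge c$, while
$\E\Delta Z/(Z+F)\le C\min\{1,\omega/F\}$. Hence in every state
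\[
\E\Delta\log(Z+F)\le C\,\E\min\{1,-\Delta f/F\}.
\]
The sum of $\min\{1,-\Delta f/F\}$ over the iterations $t<U$ is at most two,
because $f$ is still non-negative before the last of them. Since
$Z_0\le CF(1+v)$, we conclude that
\begin{equation}\label{eq:ZU}
\E\log(Z_U/F)\le\log(1+v)+C .
\end{equation}

\emph{Step 4: the boundary terms.} From
$\sigma_U^2/\sigma_0^2\le Z_U/(\beta vF)$ and \eqref{eq:ZU}, the first term in
\eqref{eq:clock} is at most $C\log(1+1/v)+C$. For the second term, note that
$X\le\tau/(k\nu)\le\kappa/k$, $W\ge0$ and $V\le C$ in every state. Also
$B_i\ge a_i\mu/\gamma$ for $i>b$, so $Z_0\ge N_0\ge F\mu/\gamma$. Thus both
$\chi_0$ and $\E\log(Z_U/Z_0)$ are at most $\log((1+v)\gamma/\mu)+C$. By
\eqref{eq:kappa} we have $\kappa/k\ge4\gamma/\mu\ge4$, and therefore
$\E[\Psi_U-\Psi_0]\le C\log(\kappa/k+v)$. Letting $n\to\infty$ in
\eqref{eq:clock} proves the theorem.
\end{proof}

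\section{Arbitrary Step Size Rules}

Lemma~\ref{lem:success}(b) is specific to the $1/5$-rule. Another rule might
use large steps in order to move sideways while making little progress. We show
that such steps succeed too rarely to help. In this section the constants depend
only on $b$, and $C_*$ is chosen last.

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
Put $\bar a=\max_i|a_i|$ and $I=\{1,\dots,b\}\cup\{j\}$. Let
$n=\lfloor s\tau/\gamma\rfloor$, where $s\le\log(\tau/\mu)$ is chosen below. By
taking $C_*$ large we make $\tau/\bar a$ and $\tau/\mu$ as large as needed. In
particular $\tau_-\le\tau/8$, so \eqref{eq:cw} is available.

\emph{Step 1: discarding rare offspring.} Define
\[
H=\frac1{|g|}\Big(\sum_{i\in I}|a_ig_iz_i|+\Big|\sum_{i\notin I}a_ig_iz_i\Big|\Big),
\qquad G=\{Q\ge\tau/2,\ \sigma H\le|g|/4\}.
\]
The event $G$ is invariant under a sign change of any $z_i$ with $i\in I$. On
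$S\cap\{Q\ge\tau/2\}$ we have
\begin{equation}\label{eq:sigma}
\sigma\le4|g\cdot z|/\tau .
\end{equation}
So on $S\setminus G$, either $Q<\tau/2$ or $H|g\cdot z|/|g|>\tau/16$. Both events
have probability at most $Ce^{-c\tau/\bar a}$. For the first, use
$\E Q\ge3\tau/4$ and Bernstein's inequality
$\Pr(|Q-\E Q|\ge x)\le2\exp(-c\min\{x^2/\sum a_i^2,\,x/\bar a\})$
\cite[Theorem~2.8.2]{vershynin}. For the second, note that $H/\bar a$ is a sum of
$b+2$ absolute values of centered Gaussians of variance at most one. For large
$C_*$ we get $\Pr(S\setminus G)\le(\mu/\tau)^3$.

Consider the modified process that accepts an offspring only on $S\cap G$. It
follows the given rule until it first differs from the original process, and
uses $\sigma=1$ afterwards. Since $n\le(\tau/\mu)^2$, the two processes agree up
to time $n$ with probability at least $3/4$. From now on we study the modified
one, with $\xi=\sigma z\mathbf 1_{S\cap G}$ and $p=\Pr(S\cap G)$.

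\emph{Step 2: one iteration.} Put $u=\tau\sigma/|g|$. By \eqref{eq:sigma},
$p\le2e^{-u^2/32}$. Cauchy--Schwarz and \eqref{eq:cw} give
\begin{equation}\label{eq:q}
\E\xi_i^2\le q:=2\sigma^2\sqrt p\le Cp^{1/4}\frac{|g|^2}{\tau^2},\qquad
\eta:=-\E\Delta f\ge cp^3\tau\sigma^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:bias}
|\E\xi_i|\le C|g_i|/\tau\qquad\text{for }i\in I .
\end{equation}
For $|g_i|\ge|g|/2$ this follows from \eqref{eq:q}. Otherwise let
$\tilde g=g-g_ie_i$, so that $|\tilde g|^2\ge\frac34|g|^2$. The polynomial
$P=2\tilde g\cdot z+\sigma Q$ is even in $z_i$, and $D/\sigma=P+2g_iz_i$. As
in~\cite{saddle} we pair mirrored offspring, here $z_i$ with $-z_i$. This gives
\[
|\E\xi_i|\le\sigma\,\E\big[|z_i|\mathbf 1_{G_i}\big],\qquad
G_i=G\cap\{|P|\le2|g_iz_i|\}.
\]
Let $x=\tilde g\cdot z/|\tilde g|$, and condition on the component of $z$
orthogonal to $\tilde g$, which determines $z_i$. On $G$,
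\[
\partial_xP\ge2|\tilde g|-2\sigma H|g|/|\tilde g|\ge|g| .
\]
Since $\partial_xP$ is affine in $x$, the set $\{\partial_xP\ge|g|\}$ is an
interval. The values of $x$ that lead to $G_i$ therefore have Lebesgue measure at
most $4|g_iz_i|/|g|$. They satisfy $\sigma\tau/2\le2|g|(|x|+|z_i|)$, hence
$x^2+z_i^2\ge u^2/32$ and $e^{-x^2/2}\le e^{z_i^2/4-u^2/128}$. Consequently
\[
|\E\xi_i|\le C\frac{|g_i|}\tau\,ue^{-u^2/128}\,\E\big[z_i^2e^{z_i^2/4}\big],
\]
which proves \eqref{eq:bias}.

\emph{Step 3: the total variance.} Let
\[
Y=\sum_{i\notin I}a_im_i^2+\frac{|g_I|^2}\gamma
=f+\sum_{i\in I}\Big(\frac{a_i^2}\gamma-a_i\Big)m_i^2 .
\]
Then $Y_0=\mu^2/\gamma$ and $|g|^2\le\tau Y$. As $|a_i|\le\gamma$ on $I$,
\eqref{eq:q} and \eqref{eq:bias} give $\E\Delta Y\le-\eta+C\gamma Y/\tau$.
Thus $\E\sum_{t<n}\eta_t\le Y_0e^{Cs}$, and $\E Y_t\le Y_0e^{Cs}$ for $t\le n$.
Put $\rho=\gamma/\tau$. Distinguishing $p\ge\rho^{1/5}$ from $p<\rho^{1/5}$ in
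\eqref{eq:q} yields
\[
q\le C\rho^{1/2}\eta/\gamma+C\rho^{1/20}Y/\tau .
\]
Summing over $t<n$ and using $\rho^{1/20}\mu/\gamma\le(\mu/\tau)^{1/20}$, we get
\[
\E\sum_{t<n}q_t\le Ce^{Cs}\Big(\frac\mu\tau\Big)^{1/20}\frac\mu\gamma .
\]

\emph{Step 4: conclusion.} By \eqref{eq:bias}, for $i\in I$ each iteration
multiplies $m_i$ in expectation by a factor within $C\gamma/\tau\le1/2$ of one.
Let $\Pi_{i,t}$ be the product of these factors over the iterations before $t$.
It lies in $[e^{-Cs},e^{Cs}]$ for $t\le n$. The process $m_{i,t}/\Pi_{i,t}$ is a
martingale whose variance at time $n$ is at most $e^{Cs}\,\E\sum_{t<n}q_t$. By
Chebyshev's inequality, with probability at least $3/4$ we have
\[
\Big(\frac{m_{i,n}}{\Pi_{i,n}}-m_{i,0}\Big)^2\le
\Sigma:=Ce^{Cs}\Big(\frac\mu\tau\Big)^{1/20}\frac\mu\gamma
\qquad\text{for all }i\in I .
\]
Let $s=c\log(\tau/\mu)$ with a small constant $c$. Since $\tau/\mu$ is large, we
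have $\Sigma\le1/4$, and on the above event
\[
f(m_n)\ge\tfrac14\mu e^{-Cs}-b\nu e^{Cs}\Sigma>0 .
\]
Together with Step~1 and elitism, this gives $\Pr(T>n)\ge1/2$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

For quadratic saddles with little negative curvature, the worst-case escape time
of the (1+1)-ES is $\tau/(\mu+\nu)$ times a logarithm. The formula resembles the
running time of a power method. Mutations seed a small component along the most
negative eigenvector. Selection expands it at a rate of order $\nu/\tau$, and
contracts the slowest positive component at a rate of order $\mu/\tau$. The
logarithm measures the initial imbalance between the two. In particular, the
negative curvature enters only logarithmically once $\nu\le\mu$.

Theorem~\ref{thm:rules} needs a restriction on dominant eigenvalues. On
$a=(-1,1,A)$, a rule that always picks a sufficiently large step size escapes
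with probability at least $p^*/2$ per iteration. It needs $O(\sqrt A)$
iterations in expectation, whereas the $1/5$-rule needs $\Theta(A\log A)$ in the
worst case.

Theorem~\ref{thm:lower} needs a restriction on $\tau_-/\tau$. Let half of the
$a_i$ equal $-1$ and the other half $+1$, and let $m_0=e_j$ and $v=1/2$. Then
$p\ge\frac12\Pr(Q\le0)=\frac14$ in every state, so
$\E\Delta\log\sigma\ge\frac1{16}\log\alpha$. Moreover $\|D\|_2\ge\sigma^2$. By
the Carbery--Wright inequality, an iteration with $\sigma$ above a suitable
constant has $D<-1$, and thus escapes, with probability at least $1/8$. The step
size reaches this level in expected time $O(\log d)$, and after a failure it
returns to it in expected time $O(1)$. Hence $\E[T]=O(\log d)$, although
$\tau/\gamma=d/2$.

Several questions remain. We have not determined the largest possible $\theta$,
nor the dependence of the constants on $\alpha$, which matters when $\alpha$ is
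tied to the dimension. For high index and unequal negative eigenvalues, a gap
between $k$ and $\bar b$ remains inside the logarithm. Theorem~\ref{thm:rules}
does not capture the additional delay caused by extremely small $\nu$. Finally,
all results concern exactly quadratic functions and isotropic sampling, so they
do not limit what covariance matrix adaptation can achieve.

\begin{thebibliography}{99}

\bibitem{drift} Y.~Akimoto, A.~Auger, and T.~Glasmachers. Drift theory in
continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success
rule. In \emph{GECCO}, 2018. arXiv:1802.03209.

\bibitem{blanchet} J.~Blanchet, C.~Cartis, M.~Menickelly, and K.~Scheinberg.
Convergence rate analysis of a stochastic trust-region method via
supermartingales. \emph{INFORMS Journal on Optimization}, 1(2), 2019.

\bibitem{cw} A.~Carbery and J.~Wright. Distributional and $L^q$ norm
inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical
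Research Letters}, 8:233--248, 2001.

\bibitem{global} T.~Glasmachers. Global convergence of the (1+1) evolution
strategy. \emph{Evolutionary Computation}, 28(1):27--53, 2020.

\bibitem{saddle} T.~Glasmachers. The (1+1)-ES reliably overcomes saddle points.
arXiv:2112.00888, 2021.

\bibitem{he} X.~He. On the convergence of the (1+1) evolution strategy with 1/5
success rule for smooth nonconvex optimization. arXiv:2612.24510, 2026.

\bibitem{jaeger} J.~J\"agersk\"upper. Lower bounds for randomized direct search
with isotropic sampling. \emph{Operations Research Letters}, 36(3), 2008.

\bibitem{jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M.~Kakade, and M.~I.~Jordan. How
to escape saddle points efficiently. In \emph{ICML}, 2017.

\bibitem{kern} S.~Kern, S.~D.~M\"uller, N.~Hansen, D.~B\"uche, J.~Ocenasek, and
P.~Koumoutsakos. Learning probability distributions in continuous evolutionary
algorithms: a comparative review. \emph{Natural Computing}, 3(1):77--112, 2004.

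\bibitem{lucchi} A.~Lucchi, A.~Orvieto, and A.~Solomou. On the second-order
convergence properties of random search methods. arXiv:2110.13265, 2021.

\bibitem{morinaga} D.~Morinaga, K.~Fukuchi, J.~Sakuma, and Y.~Akimoto.
Convergence rate of the (1+1)-evolution strategy with success-based step-size
adaptation on convex quadratic functions. arXiv:2103.01578, 2021.

\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach
spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206.
Springer, 1986.

\bibitem{ren} Z.~Ren, Y.~Tang, and N.~Li. Escaping saddle points in zeroth-order
optimization: the power of two-point estimators. arXiv:2209.13555, 2022.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.

\end{thebibliography}

\end{document}
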